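# Spike Reliability in a Minimal Network of Brain Dynamics: The Edge of Chaos and the Widom Line on Large Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two runs of the generalized cortical branching model, given identical stimuli and synaptic noise, come to fire the same spikes. We consider random networks in the limit of infinite size, with node-to-node interactions and transmission probabilities below one. For networks rewired at each step, where the mean-field maps are exact, we obtain the trial-to-trial correlation and an exact reliability criterion at active fixed points. Without external drive, these networks are microscopically chaotic at every supercritical coupling, even where the mean activity is stable. If inhibition is also absent, the long-time correlation is at most $2/3$, and this constant is optimal. For fixed networks with excitatory in-degree at least two, we solve the problem to leading order near the critical point, starting from low activity. A drive $p_s$ separates the edge of chaos from the Widom line by an explicit multiple of $\sqrt{p_s}$, with the Widom line on the reliable side. Inhibition narrows this gap. Without drive or inhibition, the correlation at the onset of activity is $2/(2\tau+1)$, where $\tau$ is the refractory period, for all synaptic weights.

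## I. INTRODUCTION

A cortical neuron presented twice with the same fluctuating current produces nearly the same spikes [1]. Cortical networks appear far less repeatable, since a single added spike can generate many others [2]. Cortex also displays neuronal avalanches, which suggest that it operates near a transition between decaying and self-sustained activity [3]. There are thus two thresholds at which a network might be called critical. At one, activity begins to spread. At the other, the edge of chaos, differences between trials begin to spread.

The cortical branching model (CBM) describes the first threshold. An external drive rounds the transition and leaves a ridge of maximal susceptibility, the nonequilibrium Widom line, near which the quasi-criticality hypothesis places the cortex [4]. Goetz *et al.* [5] added inhibitory neurons to obtain the generalized model (GCBM). Their mean-field (MF) maps have disordered, ordered, and oscillatory or chaotic regimes, and inhibition generally enlarges the stable region. There, as in Ref. [6], stability and chaos refer to population averages.

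The GCBM, however, assigns a random variable to every transmission and every stimulus. One can therefore replay a trial with the same randomness and a slightly altered initial state. Are the spikes of the ordered phase reproducible? On which side of the edge of chaos is the Widom line, and does inhibition stabilize spikes as it does averages?

Comparisons of this kind are known as damage spreading. They have been studied in Boolean networks [7], threshold networks [8], and cellular automata [9, 10]. In other neural models, noise suppresses chaos [11] and balanced inhibition produces it [12]. For branching networks, the divergence of trajectories has been simulated and associated with the avalanche threshold [13, 14], while simulations of a spiking network show that the two thresholds can differ [15]. The corresponding mathematical notion is endogeny [16, 17], and branching-process criteria are known for related tree recursions [18]. The closest rigorous work we know is that of Mach, Sturm, and Swart [17]. In their cooperative branching model, only the unstable MF fixed point fails to be reliable. We know of no solution that includes refractory periods and inhibition, either at the MF level or on a fixed sparse network.

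This paper gives three results. The first is an exact solution at active fixed points of rewired networks. The second shows that, on such networks, self-sustained activity without drive is never reliable, whatever the behavior of its average. The third locates the edge of chaos near the critical point on fixed networks, where the MF approximation is no longer exact.

Section II defines the two-trial model. Section III derives its MF equations, and Section IV treats undriven networks. Section V turns to fixed networks and the role of inhibition, and Section VI discusses the findings. Appendix A lists the notation, and Appendices B–D contain the proofs.

## II. TWO TRIALS OF THE GENERALIZED CORTICAL BRANCHING MODEL

### A. Branching dynamics

There are $N$ neurons of each type $\mathsf n\in\{\mathsf e,\mathsf i\}$. A neuron of type $\mathsf n$ has a state $z(t)\in\{0,\dots,\tau_{\mathsf n}\}$, where $\tau_{\mathsf n}\ge1$. Its spike variable $X(t)$ is one if $z(t)=1$ and zero otherwise.

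A neuron of type $\mathsf n'$ receives $k_{\mathsf{nn'}}$ arcs from neurons of type $\mathsf n$. Their transmission probabilities $P^{\mathsf{nn'}}_r\in(0,1)$ sum to the branching parameter $\kappa_{\mathsf{nn'}}$. We abbreviate $P_r=P_r^{\mathsf{ee}}$, $\kappa=\kappa_{\mathsf{ee}}$, and $\tau=\tau_{\mathsf e}$. As in the phase diagrams of Ref. [5], there are no hyperarcs.

Arc $j$ carries the signal $Z_j(t)=\omega_j(t)X_j(t)$, where $X_j$ belongs to the presynaptic neuron and $\omega_j(t)$ is a Bernoulli variable with the arc's transmission probability. Each neuron also receives a spontaneous signal $Z_0(t)$ with probability $p_s<1$. All the variables $\omega_j(t)$ and $Z_0(t)$ are independent. The activation function is

$$U(t)=\Theta\Big(Z_0(t)+\sum_{j\ \rm exc.}Z_j(t)-\sum_{j\ \rm inh.}Z_j(t)\Big),\qquad\Theta(0)=0. \tag{1}$$

If $z(t)=0$, then $z(t+1)=U(t)$. Otherwise $z$ advances by one modulo $\tau_{\mathsf n}+1$. The spikes of a neuron are therefore more than $\tau_{\mathsf n}$ steps apart.

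### B. Network connectivity

The origin of each arc is drawn independently and uniformly among the neurons of the required type. In a *fixed* network this is done once. In a *rewired* network it is repeated at every time step.

The two trials share the network and all the variables $\omega_j(t)$ and $Z_0(t)$. In the first trial the initial states are independent, with a law depending only on the type. In the second, marked by a prime, each initial state is independently redrawn from that law with probability $\delta\in(0,1]$.

We take $N\to\infty$ before $t\to\infty$. The states of a neuron up to time $t$ depend on a bounded number of draws of presynaptic neurons. For one or two given neurons, these draws are all distinct with probability $1-O(1/N)$. By Chebyshev's inequality, population averages thus converge in probability to the corresponding probabilities on a tree, in which every draw produces a new, independent neuron. All probabilities below refer to this limit.

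### C. Dynamics characterization

Let $\rho_{\mathsf n}(t)$ and $s_{\mathsf n}(t)$ be the probabilities of being active and quiescent, and write $x=\rho_{\mathsf e}$ and $y=\rho_{\mathsf i}$. They are the same in both trials. The damage and the trial-to-trial correlation are

$$d_{\mathsf n}(t)=\mathbb P\big(X(t)=1,\,X'(t)=0\big),\qquad c_{\mathsf n}=1-\frac{d_{\mathsf n}}{\rho_{\mathsf n}(1-\rho_{\mathsf n})}. \tag{2}$$

Constant variables are assigned correlation one.

The dynamics is *reliable* if $d_{\mathsf e}(t)$ and $d_{\mathsf i}(t)$ tend to zero for every $\delta$. It is *microscopically chaotic* if $\liminf_t d_{\mathsf e}(t)$ has a positive lower bound independent of $\delta$. In the second case, an arbitrarily small perturbation grows to a fixed size.

## III. MEAN-FIELD EQUATIONS FOR TWO TRIALS

### A. A dictionary for two trials

On a rewired network, the pairs $(U(t),U'(t))$ of one neuron are independent over time and independent of its initial states. The MF maps of Ref. [5] are therefore exact:

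$$\rho_{\mathsf n}(t+1)=s_{\mathsf n}(t)\,W_{\mathsf n}\big(x(t),y(t)\big). \tag{3}$$

Here $W_{\mathsf e}=F$ and $W_{\mathsf i}=G$ are the probabilities that $U=1$.

For two trials, an arc with transmission probability $P$ and origin of type $\mathsf m$ has

$$(Z,Z')=\begin{cases}(1,1)&\text{with probability }P(\rho_{\mathsf m}-d_{\mathsf m}),\\ (1,0)\text{ or }(0,1)&\text{with probability }Pd_{\mathsf m}\text{ each},\end{cases} \tag{4}$$

and carries no signal otherwise. Different arcs are independent. Equations (1) and (4) then determine $a_{\mathsf n}=\mathbb P(U=1,U'=0)$ and the input correlation

$$\gamma_{\mathsf n}=1-\frac{a_{\mathsf n}}{W_{\mathsf n}(1-W_{\mathsf n})}=:\Gamma_{\mathsf n}(c_{\mathsf e},c_{\mathsf i}). \tag{5}$$

We will use a standard consequence of the Hoeffding decomposition [19]. Take a nonconstant function of finitely many independent variables, and independently keep the $j$th variable with probability $q_j$, redrawing it otherwise. The correlation between the old and new values of the function is a polynomial in the $q_j$ whose coefficients are nonnegative and sum to one.

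Two Bernoulli variables with equal means and correlation $q\ge0$ are related in exactly this way. By induction on time, all our correlations lie in $[0,1]$, and $\Gamma_{\mathsf n}$ is such a polynomial. So is $c_{\mathsf n}(t+1)$, as a function of $1-\delta,\gamma_{\mathsf n}(0),\dots,\gamma_{\mathsf n}(t)$.

### B. The refractory identity

It remains to pass from input correlations to spike correlations. Although a pair of states has $(\tau_{\mathsf n}+1)^2$ possible values, a one-parameter family of laws suffices.

Let $\pi^c_t$ be the law under which the two states are identical with probability $c$ and independent otherwise, each having the correct distribution at time $t$. The input correlation matters only when both states are zero, which has probability $cs+(1-c)s^2$ with $s=s_{\mathsf n}(t)$. A fraction $\gamma$ of this mass receives identical inputs, and the rest receives independent ones. Suppose that

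$$\gamma=\frac{c}{c+(1-c)s},\qquad\text{equivalently}\qquad c=\Phi_s(\gamma):=\frac{s\gamma}{1-(1-s)\gamma}. \tag{6}$$

The two masses are then $cs$ and $(1-c)s^2$, exactly the contributions of the identical and independent parts of $\pi_t^c$. Hence $\pi_t^c$ evolves into $\pi_{t+1}^c$. In words, refractoriness multiplies the odds $\gamma/(1-\gamma)$ by the quiescent fraction. The activity need not be stationary.

### C. The edge of chaos at a fixed point

**Result 1.** *Consider a rewired network with $\kappa>0$ that has either no inhibitory population or $\kappa_{\mathsf{ei}},\kappa_{\mathsf{ie}}>0$. Start it at a fixed point of the MF map with $x>0$. For every $\delta$, the correlations converge to the smallest nonnegative solution of*

$$c_{\mathsf n}=\Phi_{s_{\mathsf n}}\big(\Gamma_{\mathsf n}(c_{\mathsf e},c_{\mathsf i})\big). \tag{7}$$

*The dynamics is reliable if the matrix*

$$R=\begin{pmatrix}\dfrac{1-x}{1-F}\,\partial_xF&\dfrac{1-x}{1-F}\,|\partial_yF|\\[3mm]\dfrac{1-y}{1-G}\,\partial_xG&\dfrac{1-y}{1-G}\,|\partial_yG|\end{pmatrix} \tag{8}$$

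*has spectral radius at most one, and is microscopically chaotic otherwise. Without an inhibitory population, $R$ reduces to its upper-left entry.*

The proof is in Appendix B. The inhibitory derivatives enter the MF Jacobian with a negative sign, but they enter $R$ through their absolute values.

For the CBM, $1-F=(1-p_s)\prod_r(1-P_rx)$, and so

$$R=\sum_r\frac{P_r(1-x)}{1-P_rx}. \tag{9}$$

Thus $\kappa(1-x)<R<\kappa$, while $x=F/(1+\tau F)<1/(\tau+1)$. An active fixed point of the rewired CBM is consequently reliable for $\kappa\le1$ and microscopically chaotic for $\kappa\ge1+1/\tau$, whatever the drive.

## IV. SELF-SUSTAINED ACTIVITY WITHOUT DRIVE

For $p_s=0$ we can dispense with the fixed point. The next result applies equally to stationary, oscillatory, and chaotic orbits of the MF map.

**Result 2.** *Consider a rewired network with $p_s=0$ and $\kappa>1$, with arbitrary refractory periods and inhibitory couplings. Take any initial law with $x(0)>0$ and $s_{\mathsf e}(0)>0$. Then $\liminf_t x(t)>0$ and, for every $\delta$,*

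$$\limsup_{t\to\infty}c_{\mathsf e}(t)\le1-\delta_*,\qquad\delta_*=\frac{\Pi^2\sum_rP_r^2}{4\kappa^2}, \tag{10}$$

*where $\Pi$ is the product of $1-P$ over all arcs entering an excitatory neuron. The dynamics is therefore microscopically chaotic. If $\kappa_{\mathsf{ie}}=0$, then*

$$\limsup_{t\to\infty}c_{\mathsf e}(t)\le\tfrac23, \tag{11}$$

*and no smaller constant holds for all such networks.*

The proof, in Appendix C, combines Eq. (6) with the inequality

$$x\,\partial_xF\ \ge\ F(1-F)+x^2\,\Pi^2\sum_rP_r^2\qquad(p_s=0). \tag{12}$$

This resembles the Moore–Shannon inequality for monotone circuits [20]. The difference is that the variance $F(1-F)$ includes the randomness of the inhibitory inputs, yet is bounded by the influence of the excitatory inputs alone.

## V. HOW INHIBITION AFFECTS RELIABILITY ON FIXED NETWORKS

### A. Dynamical maps near the critical point

On a fixed network, successive inputs come from the same neurons and are correlated with the state of their target. Equation (3) then fails. We can nevertheless control the many-body dynamics for all times near the critical point.

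Fix the refractory periods and all arcs other than the excitatory-to-excitatory ones. Let $P_r=(1+\varepsilon)w_r$, with $k_{\mathsf{ee}}\ge2$ fixed positive weights summing to one. Define

$$b=\sum_{r<r'}w_rw_{r'},\qquad g=\kappa_{\mathsf{ei}}\kappa_{\mathsf{ie}},\qquad\Lambda=(2\tau+1)b+g, \tag{13}$$

$$\eta=|\varepsilon|+\sqrt{p_s},\qquad x^*=\frac{\varepsilon+\sqrt{\varepsilon^2+4\Lambda p_s}}{2\Lambda},\qquad\mu=\varepsilon-2bx^*. \tag{14}$$

From now on we write $d=d_{\mathsf e}$.

**Result 3.** *On a fixed network, let each excitatory neuron be initially active with probability $x(0)\in(0,\eta]$, and let all remaining neurons be quiescent. There are constants $\eta_0,t_0,C>0$, depending only on the parameters held fixed, such that for $\eta\le\eta_0$, uniformly in $\delta$, $x(0)$, and $t\ge t_0$,*

$$x(t+1)=p_s+(1+\varepsilon)x(t)-\Lambda x(t)^2+O(\eta^3), \tag{15}$$

$$d(t+1)=d(t)\big[1+\varepsilon-2b\,x(t)-\Lambda d(t)+O(\eta^2)\big]. \tag{16}$$

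*Moreover,*

$$\limsup_{t\to\infty}|x(t)-x^*|\le C\eta^2,\qquad\limsup_{t\to\infty}\Big|d(t)-\frac{\max(\mu,0)}{\Lambda}\Big|\le C\eta^2. \tag{17}$$

*The dynamics is reliable if $\mu<-C\eta^2$ and microscopically chaotic if $\mu>C\eta^2$.*

The proof is in Appendix D. Three mechanisms limit activity in Eq. (15): the merging of simultaneous inputs ($b$), refractory blocking ($2\tau b$), and inhibition ($g$). Only the first limits small damage in Eq. (16). An extra spike is sometimes blocked, but at this order it blocks another spike just as often, which creates a new discrepancy.

### B. Nonequilibrium phase diagram and the Widom line

For $p_s=0$ and small $\varepsilon>0$, we have $\mu=\varepsilon(1-2b/\Lambda)\ge\varepsilon/3$. Microscopic chaos therefore begins exactly where activity does. By Eq. (17), the long-time correlation is

$$c_{\mathsf e}=\frac{2}{2\tau+1+g/b}+O(\varepsilon). \tag{18}$$

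Without inhibition the leading term is $2/(2\tau+1)$, independent of the in-degree and the weights.

For $p_s>0$, the quantity $\mu$ increases with $\varepsilon$ at a rate of at least $1/3$, and it vanishes at

$$\varepsilon_{\rm ch}=2b\sqrt{\frac{p_s}{(2\tau-1)b+g}}. \tag{19}$$

Within $\eta\le\eta_0$, after reducing $\eta_0$ if necessary, the dynamics is thus reliable for $\varepsilon<\varepsilon_{\rm ch}-O(p_s)$ and microscopically chaotic for $\varepsilon>\varepsilon_{\rm ch}+O(p_s)$.

We define the leading-order susceptibility by $\chi=\partial x^*/\partial p_s=(\varepsilon^2+4\Lambda p_s)^{-1/2}$. Its maximum, the Widom line, is at $\varepsilon=0$ and lies strictly inside the reliable region. At the edge of chaos,

$$\frac{\chi(\varepsilon_{\rm ch})}{\chi(0)}=\sqrt{1-\frac1{(2\tau+g/b)^2}}\ \ge\ \frac{\sqrt3}{2}. \tag{20}$$

Reliability is therefore lost before the susceptibility has fallen by 14%.

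Equations (18) and (19) both decrease with $g$. For example, take the representative motif of Ref. [5], with two excitatory inputs and bias $0.5$, so that $b\approx0.235$, and let $\tau=2$. Switching on $\kappa_{\mathsf{ei}}=\kappa_{\mathsf{ie}}=1.6$ moves the edge of chaos from $0.56\sqrt{p_s}$ to $0.26\sqrt{p_s}$. It lowers the undriven correlation from $0.40$ to $0.13$.

### C. Comparison with the mean-field activity

Expanding Eq. (3) gives Eq. (15) with $\Lambda$ replaced by

$$\Lambda_{\rm MF}=\tau+b+g=\Lambda+\tau\sum_rw_r^2. \tag{21}$$

The excess counts spikes blocked by a recent spike of the same presynaptic neuron. On a fixed network, that neuron's own refractory period forbids such events. Near the undriven critical point, the many-body activity thus exceeds the MF value by the factor $\Lambda_{\rm MF}/\Lambda$. This is consistent with the underestimated amplitudes reported in Ref. [5].

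## VI. DISCUSSION

Stability of the mean activity and reliability of individual spikes are separate properties of the GCBM. On undriven rewired networks, the entire ordered phase is microscopically chaotic. On fixed networks near criticality, a weak drive opens a reliable interval above the critical coupling and leaves the Widom line on the reliable side. Inhibition, which generally stabilizes the averages [5], shortens this interval. A network on the Widom line thus combines maximal response with reproducible spikes, but a slightly more excitable one keeps nearly all the response and loses the reproducibility.

These results have definite limits. Results 1 and 2 concern rewired networks. Result 3 holds in a neighborhood of the critical point whose size depends on the parameters, including the refractory periods, and which we have not estimated. We have not treated hyperarcs or the long-time behavior at finite $N$. Damage spreading also depends on how the randomness is shared [21]; we have shared the arc variables through which the model is defined. Whether Result 2 extends to fixed networks far from criticality remains open.

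## APPENDIX A: LIST OF SYMBOLS AND NOTATION

- $X,Z,U$: spike, signal, and activation variables
- $x,y,s_{\mathsf n}$: active and quiescent fractions
- $F,G$: probabilities that $U=1$
- $\delta$: probability of redrawing an initial state
- $d_{\mathsf n},c_{\mathsf n}$: damage and correlation of spikes
- $a_{\mathsf n},\gamma_{\mathsf n}$: damage and correlation of inputs
- $R$: damage matrix
- $\varepsilon,\eta$: distances from the critical point
- $b,g,\Lambda$: merging, inhibition, and total saturation coefficients
- $\mu$: leading growth rate of small damage

## APPENDIX B: COMPARISON PRINCIPLE AND PROOF OF RESULT 1

### 1. Comparison principle

Fix a neuron type and $c\in[0,1]$, and set $\hat\gamma(t)=c/[c+(1-c)s(t)]$. We claim the following.

(i) If $1-\delta\le c$ and $\gamma(u)\le\hat\gamma(u)$ for all $u\le t$, then $c(t+1)\le c$.

(ii) Suppose $\rho(t)$ stays bounded away from zero and one. If $\gamma(t)\le\hat\gamma(t)$ for all large $t$, then $\limsup c(t)\le c$. If $\gamma(t)\ge\hat\gamma(t)$ for all large $t$, then $\liminf c(t)\ge c$.

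By Section III A, $c(t+1)$ is nondecreasing in $1-\delta$ and in each $\gamma(u)$. Replacing these by $c$ and $\hat\gamma(u)$ gives the value $c$, by the refractory identity. This proves (i).

For (ii), make the replacement only from a late time $t_1$ onward. Compare the resulting chain of pairs of states with a chain started from $\pi^c_{t_1}$ and given the same pairs of inputs. The latter has correlation $c$ at all later times.

The two chains merge after $\tau_{\mathsf n}$ consecutive steps with $U=U'=0$. Each such step has probability at least $(1-W_{\mathsf n})^2$, and
$$1-W_{\mathsf n}\ge(1-p_s)\prod_r(1-P_r^{\mathsf{en}})>0.$$
The difference between their laws therefore tends to zero, which proves (ii).

### 2. Proof of Result 1

Let $H(c)$ denote the right side of Eq. (7). Since $\Phi_s$ is the generating function of a geometric distribution, $H$ is a vector of probability generating functions.

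We use the following theorem [22]. Suppose such a vector is not linear and that its mean matrix $DH(\mathbf1)$ is finite and has a strictly positive power. Its smallest fixed point $c^*$ in the unit cube equals $\mathbf 1$ if the mean matrix has spectral radius at most one. Otherwise all components of $c^*$ are below one. In both cases, $H^m(c)\to c^*$ for every $c\ne\mathbf1$ in the unit cube.

To first order in the damage, exactly one presynaptic neuron differs between the trials. Because $U$ increases with each excitatory input and decreases with each inhibitory input,
$$a_{\mathsf n}=d_{\mathsf e}\,\partial_xW_{\mathsf n}+d_{\mathsf i}\,|\partial_yW_{\mathsf n}|+O\big((d_{\mathsf e}+d_{\mathsf i})^2\big).$$
Using $\Phi_s'(1)=1/s$ and $s_{\mathsf n}W_{\mathsf n}=\rho_{\mathsf n}$, we obtain
$$\frac{\partial H_{\mathsf n}}{\partial c_{\mathsf m}}(\mathbf1)=R_{\mathsf{nm}}\,\frac{\rho_{\mathsf m}(1-\rho_{\mathsf m})}{\rho_{\mathsf n}(1-\rho_{\mathsf n})}.$$
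The mean matrix is thus similar to $R$. Under our assumptions, all its entries except possibly the $\mathsf{ii}$ entry are positive. Also, $H_{\mathsf e}$ is not linear, since $s_{\mathsf e}<1$ and $\Gamma_{\mathsf e}$ is nonconstant. The theorem applies.

Let $\underline c$ and $\overline c$ be the componentwise lower and upper limits of $c(t)$. By (ii),
$$\underline c\ge H(\underline c),\qquad\overline c\le H(\overline c).$$
Iterating the first inequality gives $\underline c\ge c^*$, which settles the case $c^*=\mathbf1$.

Suppose $c^*\ne\mathbf1$. For $\delta=1$, induction with (i) gives $c(t)\le c^*$. In general, $c_{\mathsf n}(t)$ is a polynomial in $1-\delta$ with nonnegative coefficients that equals one at $\delta=0$. Convexity gives
$$c_{\mathsf n}(t)\le1-\delta+\delta c^*_{\mathsf n}<1.$$
Hence $\overline c\ne\mathbf1$, and $\overline c\le H^m(\overline c)\to c^*$. ∎

## APPENDIX C: THRESHOLD INEQUALITY AND PROOF OF RESULT 2

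### 1. Proof of Eq. (12)

Let $E$ and $I$ count the excitatory and inhibitory signals reaching an excitatory neuron, and put $D=E-I$. Then $F=\mathbb P(D\ge1)$. Removing an excitatory signal changes $U$ exactly when $D=1$, so
$$x\,\partial_xF=\mathbb E[E;D=1].$$

Take an independent second sample of all the signals, with difference $\tilde D$. Then $F(1-F)=\mathbb P(D\ge1,\tilde D\le0)$. Call an arc *free* if it carries a signal in exactly one sample. Condition on the set of free arcs and on the set of arcs carrying a signal in both samples. Let $f_{\mathsf e},f_{\mathsf i}$ count the former by type, let $E_0,I_0$ count the latter, and put $f=f_{\mathsf e}+f_{\mathsf i}$.

Each free signal belongs to either sample with probability $1/2$, independently. Let $K$ be the number of free excitatory signals in the first sample plus the number of free inhibitory signals in the second. Then $K$ is binomial with parameters $(f,1/2)$, and
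$$D=K-j+1,\qquad\tilde D=f-K-j+1,\qquad j=1-E_0+I_0+f_{\mathsf i}.$$
The event $\{D\ge1,\tilde D\le0\}$ is $\{K\ge J\}$, where $J=\max(j,f+1-j)$. It is empty unless $1\le j\le f$, which we now assume.

Given $K=j$, we have $E=I+1$. The conditional mean $m$ of $E$ therefore satisfies both
$$m\ge\frac{f_{\mathsf e}\,j}{f}\qquad\text{and}\qquad m\ge1+\frac{f_{\mathsf i}(f-j)}f.$$
Averaging with weights $(f-j)/f$ and $j/f$ gives $m\ge j(f-j+1)/f$. Conditionally, then,

$$2^f\,\mathbb E[E;D=1]\ \ge\ (f-j+1)\binom{f-1}{j-1}\ \ge\ (f-J+1)\binom{f-1}{J-1}. \tag{C1}$$

Put $h=f-J$, so that $J\ge h+1$. For $1\le l\le h$,
$$\binom{f-1}{J-1+l}\Big/\binom{f-1}{J-2+l}=\frac{h-l+1}{J-1+l}\le\frac{h-l+1}{h+1}\le1.$$
Hence $\binom{f-1}{J-1+l}\le\frac{h-l+1}{h+1}\binom{f-1}{J-1}$. Pascal's rule now gives

$$2^f\,\mathbb P(K\ge J)=\binom{f-1}{J-1}+2\sum_{l=1}^h\binom{f-1}{J-1+l}\le(h+1)\binom{f-1}{J-1}. \tag{C2}$$

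Equations (C1) and (C2) show that $\mathbb E[E;D=1]\ge\mathbb P(D\ge1,\tilde D\le0)$ under every conditioning.

When both samples consist of the single excitatory signal $r$, the two sides are one and zero. This case has probability at least $(P_rx\Pi)^2$. Summing over $r$ proves Eq. (12).

### 2. Amplification of finite damage

Suppose $c_{\mathsf e}=1-A$ and $c_{\mathsf i}=1$, and put $\lambda=A(1-x)$. We claim that

$$\psi(A,x,y):=\frac{a_{\mathsf e}}{F(1-F)}\ >\ \frac{\lambda}{1-Ax}=:\beta(A,x) \tag{C3}$$

for $0<x<1$, $0\le y\le1$, and $0<A\le A_*$. Here $A_*=\delta_*$ in general, and $A_*=1/3$ if $\kappa_{\mathsf{ie}}=0$.

Write $p_r=P_rx$ and condition on the signals of the first trial. By Eq. (4), each excitatory signal is missing from the second trial with probability $\lambda$. An absent signal appears there with probability $\lambda p_r/(1-p_r)\le Ap_r$. If $D=1$, some signal is missing, and none appears, then $U=1$ and $U'=0$. Thus
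$$a_{\mathsf e}\ge(1-A\kappa x)\,\mathbb E\big[1-(1-\lambda)^E;\,D=1\big].$$

Now $1-(1-\lambda)^E$ lies between $\lambda E-\lambda^2E(E-1)/2$ and $\lambda E$. Also, $\mathbb E[E]=\kappa x$ and $\mathbb E[E(E-1)]\le\kappa^2x^2$. With Eq. (12), this gives
$$\frac{a_{\mathsf e}}\lambda\ge x\,\partial_xF-\tfrac32A\kappa^2x^2\ge F(1-F)+\big(4\delta_*-\tfrac32A\big)\kappa^2x^2.$$
For $A\le\delta_*\le1/4$, the bound $F\le\kappa x$ gives
$$\frac{F(1-F)}{1-Ax}\le F(1-F)+2A\kappa x^2.$$
Since $\kappa>1$, Eq. (C3) follows.

If $\kappa_{\mathsf{ie}}=0$, put $v=-\log(1-F)\ge\kappa x>x$. Using $1-\lambda p/(1-p)\le(1-p)^\lambda$, we find
$$\psi=\frac1F\Big[1-\prod_r\Big(1-\frac{\lambda p_r}{1-p_r}\Big)\Big]\ge\frac{1-e^{-\lambda v}}{1-e^{-v}}\ge\frac{1-e^{-\lambda x}}{1-e^{-x}},$$
because the middle ratio increases with $v$. For $u>0$,
$$-\frac u2\le\log\frac{1-e^{-u}}u\le-\frac u2+\frac{u^2}{24}.$$
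For $A\le1/3$ it follows that
$$\log\frac\psi\lambda\ge\frac{(1-\lambda)x}2-\frac{x^2}{24}\ge\frac x3+\frac{x^2}8>\frac x3+\frac{x^2}{12}\ge-\log(1-Ax),$$
which is Eq. (C3).

### 3. Long-time behavior

We first show that activity persists. We have $F\ge\Pi x$ and $s_{\mathsf e}(t+1)\ge\Pi s_{\mathsf e}(t)$, so $x(t)>0$ for all $t$. For $t\ge\tau$ we also have $s_{\mathsf e}(t)\ge\Pi^\tau$, and hence $x(t+1)\ge\Pi^{\tau+1}x(t)$.

Furthermore, $F\ge\kappa x(1-\kappa x-\kappa_{\mathsf{ie}}y)$ and $y(t)\le\kappa_{\mathsf{ei}}x(t-1)$. As $\kappa>1$, there is a $\theta>0$ such that $x(t+1)\ge x(t)$ whenever $x\le\theta$ throughout $[t-\tau,t]$. During an excursion below $\theta$, the activity can thus fall for at most $\tau+1$ steps, each time by a bounded factor. Together with $x(t)\le1-\Pi$ for $t\ge1$, this keeps $x(t)$ in a compact subset of $(0,1)$.

For $c=1-A$, the bound $s_{\mathsf e}\le1-x$ gives $1-\hat\gamma\le\beta(A,x)$. Since $\Gamma_{\mathsf e}$ is nondecreasing, $1-c_{\mathsf e}\ge A$ implies $1-\gamma_{\mathsf e}\ge\psi(A,x,y)$. Induction with Eq. (C3) and comparison (i) therefore gives
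$$1-c_{\mathsf e}(t)\ge\min(\delta,A_*)\quad\text{for all }t.$$

Let $\ell=\liminf_t[1-c_{\mathsf e}(t)]>0$, and suppose $\ell<A_*$. By Eq. (C3) and compactness, there are $A_1<\ell<A_2$ such that $\psi(A_1,x,y)\ge\beta(A_2,x)$ along the orbit. Comparison (ii) then gives $\ell\ge A_2$, a contradiction. This proves Eqs. (10) and (11).

### 4. Optimality of the constant

Take the undriven CBM with $P_r=(1+\varepsilon)/k$ and $k\ge2$, so that $b=(1-1/k)/2$. As $\varepsilon\downarrow0$, its active fixed point is $x\sim\varepsilon/(\tau+b)$. Let $A=1-c^*\ge1/3$. Expanding the product formula for $\psi$ gives
$$1-\gamma=A\big[1-b(1+A)x+O(x^2)\big].$$
Equation (6), with $s=1-\tau x$, requires
$$1-\gamma=A\big[1-\tau(1-A)x+O(x^2)\big].$$
Therefore $c^*\to2b/(\tau+b)$. For $\tau=1$, this tends to $2/3$ as $k\to\infty$. ∎

## APPENDIX D: PROOF OF RESULT 3

We work on the tree of ancestors of a root neuron. Its *sources* are its incoming arcs and its spontaneous input, and they are mutually independent. A *slot* is a pair consisting of a source and a time. Throughout, $\eta$ is small, and all constants are independent of $t$, $\delta$, $x(0)$, $\varepsilon$, and $p_s$. Spikes and signals at negative times are zero.

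### 1. An independent dominating process

For every neuron, put $Y(0)=\max(X(0),X'(0))$. Define the *potential signals* $\hat Z_j(t)=\omega_j(t)Y_j(t)$ and $\hat Z_0(t)=Z_0(t)$. Let $Y(t+1)=1$ exactly when an excitatory or spontaneous potential signal arrives at time $t$. By induction, $X,X'\le Y$ and $Z,Z'\le\hat Z$.

Assign *level* $m$ to the initial states at depth $m$ in the tree. Assign level $m+u+1$ to the noise entering a neuron at depth $m$ at time $u$. At the root, $X(t)$ and $X'(t)$ depend only on levels at most $t$, whereas $Y(t)$ depends only on level $t$. Consequently:

- Potential signals in different slots are independent.
- The potential signals at time $t$ are independent of all earlier signals and of the root's states up to time $t$.

For an excitatory neuron, $q(t)=\mathbb P(Y(t)=1)$ satisfies $q(0)\le2\eta$ and
$$q(t+1)\le p_s+(1+\varepsilon)q(t)-P_1P_2\,q(t)^2.$$
For a sufficiently large constant $M$, the right side maps $[0,M\eta]$ into itself. For an inhibitory neuron, $\mathbb P(Y(t+1)=1)\le p_s+\kappa_{\mathsf{ei}}q(t)$. Every potential signal thus has probability $O(\eta)$, and a spontaneous one has probability $O(\eta^2)$.

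### 2. The activity

Take an excitatory root and $t\ge2\tau$. Outside an event of probability $O(\eta^3)$, the window $[t-2\tau,t]$ contains either a lone spontaneous signal or at most two potential signals, none spontaneous. In these cases,
$$\begin{aligned}X(t+1)={}&Z_0(t)+\sum_rZ_r(t)-\sum_{r<r'}Z_r(t)Z_{r'}(t)\\&-\sum_r\sum_{j\ \rm inh.}Z_r(t)Z_j(t)-\sum_{l=1}^\tau\sum_{r\ne r'}Z_r(t)Z_{r'}(t-l),\end{aligned}$$
where $r$ and $r'$ label excitatory arcs. The last sum has no terms with $r=r'$ because of presynaptic refractoriness.

Each product involves two different sources, so its expectation factorizes. In particular, $x(t+1)-x(t)=O(\eta^2)$. The same reasoning to first order gives $y(t+1)=\kappa_{\mathsf{ei}}x(t)+O(\eta^2)$. Inserting these two estimates yields Eq. (15).

### 3. Bounds on the damage

The errors in the damage equation must be proportional to $d$, which may be arbitrarily small. Put $\Delta(t)=|X(t)-X'(t)|$. For a root of type $\mathsf n$, the event $\Delta(t+1)=1$ requires at least one of the following:

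(a) an excitatory signal differs between the trials at time $t$;

(b) an inhibitory signal differs at time $t$, and an excitatory or spontaneous potential signal arrives at time $t$;

(c) $\Delta(t+1-l)=1$ for some $1\le l\le\tau_{\mathsf n}$, and a potential signal arrives at time $t$.

Independence of sources and levels gives

$$d_{\mathsf n}(t+1)\le\kappa_{\mathsf{en}}d(t)+O(\eta)\Big[d_{\mathsf i}(t)+\sum_{l=1}^{\tau_{\mathsf n}}d_{\mathsf n}(t+1-l)\Big]. \tag{D1}$$

For a lower bound, suppose that an excitatory root is initially quiescent, that arc $r$ carries $(1,0)$ at time $t$, and that no other source has a potential signal in $[t-\tau,t]$. Refractoriness excludes an earlier first-trial signal on $r$ in that window. The root therefore fires at time $t+1$ in the first trial only. These events are disjoint for different $r$, so
$$d(t+1)\ge[1-O(\eta)]\,d(t)>0.$$

Since $d_{\mathsf i}(0)=0$, induction with Eq. (D1) now gives $d_{\mathsf i}(t)\le(2\kappa_{\mathsf{ei}}+1)d(t)$. Applying Eq. (D1) again gives

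$$d(t+1)=[1+O(\eta)]\,d(t). \tag{D2}$$

In particular, events (b) and (c) have probability $O(\eta d)$.

We also need to control coincidences between damage and earlier activity in one excitatory neuron. For $t\ge l\ge1$, let
$$J_l(t)=\mathbb P\big(\Delta(t)=1,\,Y(t-l)=1\big).$$
The root's initial states are independent of its sources, so $J_l(l)=O(\eta d(l))$. At later times, events (b) and (c) contribute $O(\eta d)$. So does event (a), unless the differing signal and the earlier potential signal use the same arc. Hence
$$J_l(t+1)\le\Big(\sum_rP_r^2\Big)J_l(t)+O(\eta d(t)).$$
Because $k_{\mathsf{ee}}\ge2$, the sum $\sum_rP_r^2$ is at most a constant below one. Induction with Eq. (D2) gives $J_l(t)=O(\eta d(t))$.

Together with independence of sources and levels, this proves the following rule.

**Counting rule.** *Specify an excitatory slot and $m\le2$ further slots, at most one of which has the same source as the first. The probability that the trials differ in the first slot and that the others hold potential signals is $O(\eta^md)$.*

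An excitatory signal $(1,0)$ with no other potential signal in $[t-\tau_{\mathsf i},t]$ makes an inhibitory root fire in the first trial only. The counting rule and Eq. (D1) therefore give

$$d_{\mathsf i}(t+1)=\kappa_{\mathsf{ei}}d(t)+O(\eta d). \tag{D3}$$

### 4. The damage equation

For an excitatory root we have the exact decomposition

$$d(t+1)=a_{\mathsf e}(t)-\sum_{l=1}^\tau\mathbb P(\mathcal B_l)+\sum_{l=1}^\tau\mathbb P(\mathcal C_l), \tag{D4}$$

where
$$\begin{aligned}\mathcal B_l&=\{U(t)=1,\ U'(t)=0,\ X(t+1-l)=1\},\\ \mathcal C_l&=\{U(t)=U'(t)=1,\ z(t)=0,\ X'(t+1-l)=1\}.\end{aligned}$$
We compute each term up to $O(\eta^2d)$. By Eq. (D2) and the slow variation of $x$, bounded time shifts in the quadratic terms can be ignored.

*The term $a_{\mathsf e}$.* Some source must differ at time $t$. Configurations that also involve a spontaneous signal, or two further sources, contribute $O(\eta^2d)$. Using Eq. (D3) and $y=\kappa_{\mathsf{ei}}x+O(\eta^2)$, the remaining contributions are:

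| Signals at time $t$ | Probability |
|---|---|
| One excitatory $(1,0)$ and nothing else | $(1+\varepsilon)d-(2b+g)(x+d)d$ |
| Two excitatory $(1,0)$ | $bd^2$ |
| One excitatory $(1,0)$ or $(1,1)$, and one inhibitory $(0,1)$ | $gxd$ |

Thus

$$a_{\mathsf e}=(1+\varepsilon)d-2bxd-(b+g)d^2+O(\eta^2d). \tag{D5}$$

*The term $\mathcal B_l$.* For excitatory arcs $r\ne r'$, consider the event that $r$ carries $(1,0)$ at time $t$ and $Z_{r'}(t-l)=1$. These probabilities sum to $2bxd+O(\eta^2d)$. When there is no third potential signal in $[t-2\tau,t]$, the events are disjoint and imply $\mathcal B_l$. By the counting rule, the exceptions have probability $O(\eta^2d)$.

Conversely, $\mathcal B_l$ requires noninhibitory first-trial signals at times $t$ and $t-l$, and a differing signal at time $t$. The cases in which an inhibitory signal differs at time $t$, or the earlier signal is spontaneous, contribute $O(\eta^2d)$. In every other case, some excitatory arc $r$ carries $(1,0)$ at time $t$ and some excitatory arc $r'$ has $Z_{r'}(t-l)=1$. Refractoriness forces $r\ne r'$. Hence

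$$\mathbb P(\mathcal B_l)=2bxd+O(\eta^2d). \tag{D6}$$

*The term $\mathcal C_l$.* For excitatory arcs $r\ne r'$, consider the event that $r$ carries $(1,1)$ at time $t$ and $r'$ carries $(0,1)$ at time $t-l$. These probabilities sum to $2b(x-d)d+O(\eta^2d)$. Again, the events are disjoint and imply $\mathcal C_l$ unless there is a third potential signal in the window, which costs $O(\eta^2d)$.

Conversely, $\mathcal C_l$ requires $\Delta(t+1-l)=1$ and a potential signal at time $t$. By independence of levels, each of the following cases contributes $O(\eta^2d)$:

- two potential signals, or a spontaneous signal, arrive at time $t$;
- event (b) or (c) occurs at time $t-l$.

Outside these cases, a single excitatory arc $r$ carries $(1,1)$ at time $t$. At time $t-l$, both trials are quiescent and receive the same inhibition. Only the second trial fires, so some excitatory arc $r'$ carries $(0,1)$ at that time. Refractoriness in the second trial forces $r'\ne r$. Hence

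$$\mathbb P(\mathcal C_l)=2b(x-d)d+O(\eta^2d). \tag{D7}$$

Substituting Eqs. (D5)–(D7) into Eq. (D4) gives Eq. (16).

### 5. Long-time behavior

Let $x_-\le0$ be the smaller root of $p_s+\varepsilon x-\Lambda x^2$. Equation (15) can be written as

$$x(t+1)-x^*=\big[1-\Lambda(x(t)-x_-)\big]\big(x(t)-x^*\big)+O(\eta^3). \tag{D8}$$

We claim that $x(t)-x_-\ge C_1\eta$ for all large $t$, with a constant $C_1>0$. If $\varepsilon\le\sqrt{p_s}$, this follows from the formula for $x_-$.

If $\varepsilon>\sqrt{p_s}$, then $\varepsilon\ge\eta/2$. As long as $x\le\varepsilon/(4\Lambda)$, Eq. (16) and the bounds $d\le x$ and $2b<\Lambda$ give $d(t+1)\ge(1+\varepsilon/4)d(t)$. Since $0<d\le x$, the activity must eventually exceed $\varepsilon/(4\Lambda)$. It then stays above this value: the map $x\mapsto p_s+(1+\varepsilon)x-\Lambda x^2$ is increasing on $[0,M\eta]$ and raises $\varepsilon/(4\Lambda)$ by at least $3\varepsilon^2/(16\Lambda)$, which exceeds the error in Eq. (15). This proves the claim.

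The bracket in Eq. (D8) thus eventually lies in $[0,1-\Lambda C_1\eta]$, which gives the first estimate in Eq. (17).

For large $t$, Eq. (16) then places $d(t+1)$ between $f_-(d(t))$ and $f_+(d(t))$, where
$$f_\pm(u)=u\,(1+\mu\pm C_2\eta^2-\Lambda u)$$
for a constant $C_2$. These maps are increasing for $u=O(\eta)$, and their positive orbits in that range converge to $\max(\mu\pm C_2\eta^2,0)/\Lambda$. Comparison gives the second estimate in Eq. (17). Since $d_{\mathsf i}=O(d)$, it also gives the statements on reliability and microscopic chaos. ∎
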